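# A Short Analysis of PolyALBA for Combinatorial Pure Exploration with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit combinatorial pure exploration with full-bandit linear feedback (CPE-BL), in which a learner must find the best action in $\mathcal X\subseteq\{0,1\}^d$ from noisy observations of $x^\top\theta$. The main theorem of Du, Kuroki, and Chen (2021) bounds the sample complexity of their polynomial-time algorithm PolyALBA. We give a short, self-contained proof for the same algorithm and the same bound. All epochs are treated as one loop and controlled by one scalar Chernoff bound, and no result on linear bandits is imported. The original statement needs a correction: the algorithm's constant $c_0$ must reflect the scale of the observed rewards, and we show that the statement is false otherwise. We also show that a variant using only sample means improves the preparation term of the bound by a factor of $d$.

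## 1 Introduction

In *best arm identification*, a learner samples arms with unknown mean rewards until it can name the best one with a prescribed confidence. In CPE-BL, each action is a set of base arms, such as a path or a matching, and a pull reveals only the total reward of the set. There may be exponentially many actions, so an efficient learner cannot list them.

Du, Kuroki, and Chen (2021) solve this problem with PolyALBA. It samples a basis of $\mathbb R^d$ until at most $d$ candidates remain, and passes these to the ALBA algorithm of Tao, Blanco, and Zhou (2018). Their Theorem 1 shows that the sample complexity depends on the gaps of only the best $d+1$ actions. Its proof treats the two stages separately, and takes both the confidence bound and the analysis of the ALBA epochs from Tao et al.

In this paper we observe that the stages need no separate treatment. The first stage stops exactly when at most $d$ actions pass the elimination test of ALBA, so it is epoch zero of the same halving scheme. In every epoch, a single number bounds both the second moment and the size of the estimator's weights. One Chernoff bound therefore justifies all the sample sizes, with their printed numerical coefficients. Table 1 compares the two proofs.

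**Table 1: Ingredients of the two proofs.**

| Step | Du, Kuroki, and Chen (2021) | This paper |
|---|---|---|
| Design on the basis | Equivalence theorem and an $\ell_1$ estimate, giving squared norm at most $d\alpha^2$ | The design is uniform, giving $\alpha^2$ |
| Confidence bound | Lemma 10 of Tao et al. (imported), then inversion of its radius | Proved from $e^u\le 1+u+u^2$ |
| Preparation epoch | A separate lemma | One argument for all $q\ge0$ |
| ALBA epochs | Lemma 17 of Tao et al. (imported) | The same argument |

Our contributions are: (a) a short, complete proof of the PolyALBA theorem, with a necessary correction to $c_0$; and (b) a variant with no design optimization and no halving, which has a better bound. Appendix A contains the proofs. Appendix B, which the proofs do not use, justifies the correction.

### 1.1 Related Work

For CPE-BL, the only earlier proof of the theorem that we know is the original one. The survey of Kuroki, Honda, and Sugiyama (2021) restates the result and notes that other linear bandit algorithms can serve as the second stage. Section 4 takes this remark further.

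For linear bandits, the estimator and the halving schedule are due to Tao et al. (2018). Camilleri, Katz-Samuels, and Jamieson (2021) treat the estimator as an average of scalars, compute their second moment, and record a Bernstein-type bound that they attribute to Tao et al. Our Lemma 2 is an elementary bound of that kind. Yang and Tan (2022) work in the span of the surviving arms, and note that on the standard basis the optimal design is uniform and least squares gives sample means.

The determinant argument in Lemma 1 is one direction of the theorem of Kiefer and Wolfowitz (1960). The elimination argument is standard (Even-Dar, Mannor, and Mansour 2006). Du et al. use it for their first epoch, and they also use the dyadic summation. We claim none of these tools. Our point is that they suffice, in their most elementary forms, for the whole theorem.

## 2 Problem Statements

**CPE-BL.** The action set $\mathcal X\subseteq\{0,1\}^d$ spans $\mathbb R^d$ and has more than $d$ elements, as PolyALBA requires. Put $m=\max_{x\in\mathcal X}\|x\|_1$. Pulling $x_t$ returns $y_t=x_t^\top(\theta+\eta_t)$, where $\theta$ is unknown and $\eta_t$ is zero-mean noise. The maximizer $x^*$ of $x^\top\theta$ is unique. The *gap* of $x$ is $(x^*-x)^\top\theta$, and the sorted gaps are $0=\Delta_1<\Delta_2\le\Delta_3\le\cdots$. Given $\delta\in(0,1)$, the learner must output $x^*$ with probability at least $1-\delta$.

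**Assumption 1 (Reward scale).** We have $|x^\top\theta|\le B$ on $\mathcal X$, and $\mathbb E[e^{s x_t^\top\eta_t}\mid \text{past},x_t]\le e^{\kappa^2s^2/2}$ for all $s\in\mathbb R$. PolyALBA is run with
$$c_0\ge\max\{4B^2,\,3\kappa^2,\,3\}.$$

Du et al. take $\|\theta\|_2\le L$ and independent noise vectors in $[-1,1]^d$. By Cauchy–Schwarz and Hoeffding's lemma, every such instance is covered, with $B=\sqrt m\,L$ and $\kappa=m$.

Their printed constant $c_0=\max\{4L^2,3\}$, inherited from Tao et al., is the case $B=L$, $\kappa=1$. Whenever the rewards have that scale, we prove the theorem with exactly that constant. Sums of $m$ base arms can have a larger scale. Appendix B shows that the printed statement can fail through either the noise or the means.

**Notations.** For a distribution $\lambda$ on actions, let $M(\lambda)=\mathbb E_{z\sim\lambda}[zz^\top]$, inverted on the span of the support of $\lambda$. Write $\|x\|_A^2=x^\top Ax$. A *design* on $S$ is a distribution on $S$ whose support spans $\mathrm{span}(S)$. It is *G-optimal* if it minimizes $\max_{x\in S}\|x\|^2_{M(\lambda)^{-1}}$.

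Fix any basis $b_1,\dots,b_d\in\mathcal X$ and define
$$W=(b_1,\dots,b_d),\qquad \alpha=\sqrt{md/\xi_{\min}(WW^\top)},$$
where $\xi_{\min}$ is the least eigenvalue. Since $WW^\top$ has trace at most $md$, we have $\alpha^2\ge d\ge m$. For $i\ge2$, put
$$g_i=\min\{\Delta_i,1\},\qquad F_i=\frac{\ln\delta^{-1}+\ln|\mathcal X|+\ln\ln(4/g_i)}{g_i^2}.$$
The sequence $F_i$ is nonincreasing. Finally, let $\varepsilon_r=2^{-r}$ and $D=\max\{2,\lfloor d/2\rfloor\}$. All implied constants are absolute.

## 3 PolyALBA as a Single Elimination Loop

In this section we restate PolyALBA with its subroutines written out, and give its guarantee.

### 3.1 Algorithm Procedure

**Estimator.** $\mathsf{VectorEst}(\lambda,n)$ pulls $n$ independent draws $z_1,\dots,z_n$ from $\lambda$, observes $y_1,\dots,y_n$, and returns
$$\hat\theta=\frac1n\sum_{j=1}^nM(\lambda)^{-1}z_jy_j .$$

**Parameters.** The epochs are $q=0,\dots,Q$, where $Q=\lfloor\log_2d\rfloor$. Epoch $q$ reduces a set $S_q$ to at most $p_q=\lfloor d/2^q\rfloor$ actions. The design $\lambda_0$ is G-optimal on the basis, and $\lambda_q$ is G-optimal on $S_q$ for $q\ge1$.

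With $\omega=6/\pi^2$, the confidence levels are
$$\delta_{q,r}=\frac{\omega\gamma_q}{r^2},\qquad \gamma_0=\omega\delta,\qquad \gamma_q=\frac{\omega^2\delta}{4(q+1)^2}\quad(q\ge1).$$
The sample sizes are
$$n_{q,r}=\Big\lceil \frac{4c_0h_{q,r}}{\varepsilon_r^2}\ln\frac{5|S_q|}{\delta_{q,r}}\Big\rceil,\qquad
h_{q,r}=\begin{cases}2m+2\alpha\sqrt m\,d+4\alpha^2d+\alpha d\varepsilon_r/2,&q=0,\\ 2+(6+\varepsilon_r/2)k_q,&q\ge1.\end{cases}$$

Here $k_q$ is the dimension of the current subproblem. The original listing of the subroutine calls it $d$, and the original proof counts it as $p_{q-1}$. We allow any value with $\dim\mathrm{span}(S_q)\le k_q\le p_{q-1}$.

**Algorithm 1: PolyALBA** (Du, Kuroki, and Chen 2021)

Set $S_0=\mathcal X$. For $q=0,\dots,Q$:

1. If $|S_q|\le p_q$, set $S_{q+1}=S_q$ and skip this epoch. Otherwise set $A=S_q$.
2. For $r=1,2,\dots$:
   - Compute $\hat\theta=\mathsf{VectorEst}(\lambda_q,n_{q,r})$, and write $\hat\mu(x)=x^\top\hat\theta$.
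   - Let $K=\{x\in A:\hat\mu(x)\ge\max_{z\in A}\hat\mu(z)-\varepsilon_r\}$.
   - If $|K|\le p_q$, set $S_{q+1}=K$ and end the epoch.
   - Otherwise, if $q\ge1$, set $A=K$.

Output the element of $S_{Q+1}$.

Epochs $q\ge1$ are the call to ALBA. The original preparation epoch stops when the first and $(d+1)$-th largest estimates differ by more than $\varepsilon_r$. This is the condition $|K|\le d$, and the set it then returns is $K$. Only the top $d+1$ estimates are needed for this test, and the procedure of Lawler (1972) finds them.

### 3.2 Theoretical Analysis

**Theorem 1** (Theorem 1 of Du, Kuroki, and Chen 2021)**.** *Under Assumption 1, with probability at least $1-\delta$, PolyALBA outputs $x^*$ and its number of pulls is*
$$O\Big(c_0\sum_{i=2}^{D}F_i+c_0\,d\,(\alpha\sqrt m+\alpha^2)\,F_{d+1}\Big).$$

For $\Delta_i\le1/e$, the quantity $F_i$ agrees up to absolute constants with the original expression $\Delta_i^{-2}(\ln\delta^{-1}+\ln|\mathcal X|+\ln\ln\Delta_i^{-1})$. Truncating the gaps keeps it meaningful for larger $\Delta_i$. Likewise, $D$ differs from $\lfloor d/2\rfloor$ only for $d\le3$, where the original sum is empty.

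The proof uses two lemmas. The first bounds the norms of the actions under each design.

**Lemma 1.** *In every epoch that is run, $\|x\|^2_{M(\lambda_q)^{-1}}\le v_q$ for all $x\in S_q$, where $v_0=\alpha^2$ and $v_q=k_q$ for $q\ge1$.*

The second turns a norm bound into a sample size.

**Lemma 2.** *Let $\lambda$ be a design on $S\subseteq\mathcal X$ with $\|x\|^2_{M(\lambda)^{-1}}\le v$ on $S$, and let $\hat\theta=\mathsf{VectorEst}(\lambda,n)$. Under Assumption 1, for every $x\in S$ and $0<\varepsilon\le1$,*
$$\Pr\big[|x^\top(\hat\theta-\theta)|>\varepsilon/2\big]\le2\exp\Big(-\frac{n\varepsilon^2}{16c_0v}\Big).$$

**Discussion of the proof.** The lemmas show that, with high probability, every round estimates every candidate within $\varepsilon_r/2$. Epoch $q$ then keeps $x^*$ and has ended once $2\varepsilon_r<\Delta_{p_q+1}$. Adding the sample sizes gives the theorem.

## 4 Exploration with Sample Means

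In this section we simplify the algorithm as well. Once at most $d$ candidates remain, the bound of Theorem 1 already pays for sampling each of them separately. Ordinary successive elimination can therefore replace ALBA.

### 4.1 Algorithm Procedure

**Algorithm 2: MeanElim**

Set $A=\mathcal X$. For $r=1,2,\dots$, with $N_r=8\kappa^2\varepsilon_r^{-2}\ln(4|\mathcal X|r^2/\delta)$:

1. Form estimates from fresh pulls.
   - If $|A|>d$, pull each $b_i$ exactly $\lceil\alpha^2N_r/d\rceil$ times. Let $\bar y$ be the vector of sample means, and set $\hat\mu(x)=(W^{-1}x)^\top\bar y$.
   - Otherwise, pull each $x\in A$ exactly $\lceil N_r\rceil$ times, and let $\hat\mu(x)$ be its sample mean.
2. Define $K$ as in Algorithm 1. If $|K|\le d$, set $A=K$.
3. If $|A|=1$, output its element.

While $|A|>d$, the function $\hat\mu$ is linear. Step 2 thus needs only the top-$(d+1)$ computation that PolyALBA uses.

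### 4.2 Theoretical Analysis

**Theorem 2.** *Suppose the noise condition of Assumption 1 holds with $\kappa\ge1$. With probability at least $1-\delta$, MeanElim outputs $x^*$ and its number of pulls is*
$$O\Big(\kappa^2\sum_{i=2}^{D}F_i+\kappa^2\alpha^2F_{d+1}\Big).$$

No bound on $\theta$ is required, and the second term saves a factor of $d$ over Theorem 1. In particular, for $\kappa=1$ MeanElim meets the original bound with the printed $c_0$, however large the means are.

## 5 Future Work

Both bounds charge every action the worst-case noise scale, and it would be useful to replace this by the variances of the actions actually pulled. Another question is whether a shortlist helps in the partial linear feedback model of Du et al., which we have not treated. There, pulling a candidate need not reveal its reward.

## Appendix

## A Proofs

### A.1 Proof of Lemma 1

For a design $\lambda$ on the basis, $M(\lambda)=W\,\mathrm{diag}(\lambda)W^\top$, so $\|b_i\|^2_{M(\lambda)^{-1}}=1/\lambda(b_i)$. Hence $\lambda_0$ is uniform, and every $x\in\mathcal X$ satisfies
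$$\|x\|^2_{M(\lambda_0)^{-1}}=d\,x^\top(WW^\top)^{-1}x\le\alpha^2.\tag{1}$$

For $q\ge1$, work in $\mathrm{span}(S_q)$, of dimension $k\le k_q$. Let $M$ have the largest determinant among the matrices $M(\lambda)$ with $\lambda$ a distribution on $S_q$. This determinant is positive, as the uniform distribution shows. Moving mass $t\ge0$ to $x\in S_q$ gives
$$\det\big((1-t)M+txx^\top\big)=\det M\cdot\big(1+t(\|x\|^2_{M^{-1}}-k)+o(t)\big).$$
Maximality forces $\|x\|^2_{M^{-1}}\le k$ for all $x\in S_q$, and a G-optimal design does at least as well. ∎

### A.2 Proof of Lemma 2

For a pull $z\sim\lambda$ with reward $y$, put $w=x^\top M(\lambda)^{-1}z$. Then $x^\top\hat\theta$ is the average of $wy$ over the $n$ pulls. The definition of $M(\lambda)$ and Cauchy–Schwarz give
$$\mathbb E[w\,z^\top\theta]=x^\top\theta,\qquad \mathbb E[w^2]=\|x\|^2_{M(\lambda)^{-1}}\le v,\qquad |w|\le v .$$

Let $t=\pm\varepsilon/(4c_0v)$ and $s=tw$, so that $|s|\le1/(4c_0)$. By Assumption 1,
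$$\mathbb E[e^{sy}\mid\text{past},z]\le e^u,\qquad\text{where } u=s\,z^\top\theta+c_0s^2/6 .$$
We have $|u|\le|s|\big(\tfrac12\sqrt{c_0}+\tfrac1{24}\big)\le\tfrac23\sqrt{c_0}\,|s|\le1$. Therefore
$$e^u\le1+u+u^2\le1+s\,z^\top\theta+c_0s^2 .$$
Averaging over $z$ yields
$$\mathbb E[e^{twy}\mid\text{past}]\le1+t\,x^\top\theta+c_0vt^2\le\exp(t\,x^\top\theta+c_0vt^2).$$
Apply this to the $n$ pulls in turn. By Markov's inequality, each of the two tails has probability at most
$$\exp\big(n(c_0vt^2-|t|\varepsilon/2)\big)=\exp\big(-n\varepsilon^2/(16c_0v)\big).\qquad∎$$

### A.3 Proof of Theorem 1

**Accuracy.** In every epoch, $h_{q,r}\ge4v_q$. Condition on the history at the start of round $(q,r)$. By Lemmas 1 and 2 and a union bound over $S_q$,
$$|\hat\mu(x)-x^\top\theta|\le\varepsilon_r/2\quad\text{for all }x\in A,\tag{2}$$
except with probability at most $\delta_{q,r}$. Since $\sum_{q,r}\delta_{q,r}=\sum_q\gamma_q\le\frac54\omega\delta<\delta$, with probability at least $1-\delta$ inequality (2) holds in every round that is run. We work on this event.

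**Elimination.** By (2), each difference of means in $A$ is estimated within $\varepsilon_r$. If $x^*\in A$, it follows that
$$x^*\in K,\quad\text{and every action in }K\text{ has gap at most }2\varepsilon_r.\tag{3}$$
By induction, $x^*$ is never discarded.

Let $R_i$ be the first $r\ge1$ with $2\varepsilon_r<g_i$. By (3), $|K|<i$ in round $R_i$. Thus epoch $q$ ends by round $R_{p_q+1}$. As $p_Q=1$, the output is $x^*$.

**Counting.** Minimality gives $2^{R_i}\le4/g_i$, so summing a geometric series yields
$$\sum_{r\le R_i}\varepsilon_r^{-2}\ln(|\mathcal X|r/\delta)=O(F_i).\tag{4}$$
Since $q+1\le|\mathcal X|$, the logarithm in $n_{q,r}$ is $O(\ln(|\mathcal X|r/\delta))$. Also $h_{0,r}\le9d\alpha^2$, and $h_{q,r}\le9p_{q-1}\le27p_q$ for $q\ge1$. By (4), epoch $0$ takes $O(c_0d\alpha^2F_{d+1})$ pulls, and epoch $q\ge1$ takes $O(c_0p_qF_{p_q+1})$.

Finally, $p_q\le2(p_q-p_{q+1})$, where $p_{Q+1}=0$. As $F_i$ is nonincreasing,
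$$\sum_{q=1}^Qp_qF_{p_q+1}\le2\sum_{q=1}^Q\ \sum_{p_{q+1}<j\le p_q}F_{j+1}=2\sum_{i=2}^{\lfloor d/2\rfloor+1}F_i\le4\sum_{i=2}^DF_i .\qquad∎$$

### A.4 Proof of Theorem 2

By (1), $\|W^{-1}x\|_2^2\le\alpha^2/d$. In either branch of Step 1, given the earlier rounds, the error $\hat\mu(x)-x^\top\theta$ is therefore a fixed linear combination of fresh noise terms whose squared coefficients sum to at most $1/N_r$. By the Chernoff bound, its absolute value exceeds $\varepsilon_r/2$ with probability at most
$$2\exp\big(-N_r\varepsilon_r^2/(8\kappa^2)\big)=\delta/(2|\mathcal X|r^2).$$
Summing over $x$ and $r$, we find that (2), and hence (3), holds in all rounds with probability at least $1-\delta$.

On this event $x^*$ survives, and sampling of the basis ends by round $R_{d+1}$. By (4), it takes $O(\kappa^2\alpha^2F_{d+1})$ pulls.

At most $d-1$ rivals of $x^*$ then remain. A rival of rank $i$ is not sampled after round $R_i$, so it takes $O(\kappa^2F_i)$ further pulls. In this stage $x^*$ is pulled as often as its longest-surviving rival. By monotonicity of $F_i$, the stage takes $O(\kappa^2\sum_{i=2}^dF_i)$ pulls, and $\sum_{i=2}^dF_i\le4\sum_{i=2}^DF_i$. ∎

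## B More Discussion on the Constant $c_0$

We show that the original statement fails if $c_0=\max\{4L^2,3\}$ is used when only $\|\theta\|_2\le L$ and $\eta_t\in[-1,1]^d$ are known. In both examples, $d\to\infty$, $\delta=0.1$, $\Delta=2^{-d}$, and
$$\theta^\pm=(\pm\Delta,d^{-1/2},\dots,d^{-1/2}).$$
We take $L=1$, so the printed constant is $4$. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors.

**The noise scale is needed by every algorithm.** Let $\mathcal X$ consist of $\mathbf 1$ and the basis $\{\mathbf 1-e_i\}_{i\le d}$, for which $\alpha=d$. The best action is $\mathbf 1$ under $\theta^+$ and $\mathbf 1-e_1$ under $\theta^-$. In both cases $\Delta_2=\Delta$ and $\Delta_3\ge d^{-1/2}$. The printed bound is thus at most some $T=O(4^d\ln d)$.

Take $\eta_t=\zeta_t\mathbf 1$, where the $\zeta_t$ are independent with density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. After division by $\|x\|_1$, the two laws of a pull of $x$ are translates of $f$ that differ by a shift of at most $h=2\Delta/(d-1)\le1$. The function $\sqrt f$ is $(\pi/2)$-Lipschitz on $\mathbb R$, and the two supports have a union of length at most $3$. So the two densities $f_\pm$ have Hellinger affinity
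$$\int\sqrt{f_+f_-}=1-\frac12\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\ge1-4h^2 .$$

Consider any algorithm, padded with arbitrary pulls if it stops before time $T$. Integrating out the observations from last to first, the two laws of its $T$-step history have affinity at least $(1-4h^2)^T=1-O(d^{-2}\ln d)$. Their total variation distance therefore tends to zero.

The printed theorem would give the event "output $\mathbf 1$ within $T$ pulls" probability at least $0.9$ under $\theta^+$ and at most $0.1$ under $\theta^-$. This is a contradiction.

**The mean scale is needed by PolyALBA.** Let $\theta=\theta^+$, with no noise. Let $\mathcal X$ consist of $x_1=\mathbf 1$, $x_2=\mathbf 1-e_1$ and the basis $\{e_i\}_{i\le d}$. All means are at most $\sqrt d$.

Since $h_{0,1}\ge4d\alpha^2$, Lemma 2 with $4d$ in place of $c_0$ gives (2) in the first round with probability at least $0.9$. On that event, (3) gives $x_1\in K\subseteq\{x_1,x_2\}$ for large $d$. Moreover, $0\le\hat\mu(x_1)-\hat\mu(x_2)\le d\Delta<1/2$. Hence $S_1=\{x_1,x_2\}$, and the next epoch to be run is $Q$.

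Its design is uniform on these two independent actions, and its first round has $n=\Theta(\ln\ln d)$ pulls. If $x_j$ is drawn $T_j$ times, then $\hat\mu(x_j)=2T_j\,x_j^\top\theta/n$. With probability tending to $1/2$ we have $T_2>T_1$, and then
$$\hat\mu(x_2)-\hat\mu(x_1)\ge\frac2n\Big(\frac{d-1}{\sqrt d}-n\Delta\Big)>\frac12$$
for large $d$. So PolyALBA with $c_0=4$ discards $x^*=x_1$ with probability at least $0.45-o(1)$, which exceeds $\delta$.
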